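# Sharp Rates for Approximating Persistent Homology by Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistence diagram of a large dataset can be approximated by averaging the diagrams of $B$ random subsamples of size $n$. For the Vietoris–Rips filtration of $N$ points in $\mathbb R^m$, under the $(a,b,r_0)$-standard assumption and for $p>b$, Cao and Monod bounded the expected transport cost by $O(B^{-1/2})+O(r_0^p)+O(n^{1-p/b})$, with constants that grow with $N$. In homological degree $q$ we prove the bound
$$C\big(N^{\kappa}r_0^p+n^{\kappa-p/b}\big),\qquad \kappa=\max(1,q),\quad p>b\kappa,$$
where $C$ is independent of $N$ and $B$. No estimator based on $n$ observations achieves a smaller $\kappa$ in all ambient dimensions. For arbitrary metric spaces the bound holds with $\kappa=q+1$ and is minimax up to a constant factor. We also treat Čech filtrations, compact spaces and Fréchet means. The Euclidean lower bound comes from $N$-point sets whose Vietoris–Rips complexes have $q$-th Betti number $N^{q-O(1/m)}$.

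**Keywords:** extremal Betti numbers; minimax rates; multiple subsampling; persistence measures.

## 1 Introduction

Persistent homology describes the shape of a dataset across all scales, but the complexes involved quickly become too large to handle. Chazal et al. (2015a) therefore proposed to average summaries computed from small random subsamples, and analyzed this method for persistence landscapes.

Cao and Monod (2022) carried the method over to the diagrams themselves. Their main theorem concerns an $N$-point set $\mathcal X\subset\mathbb R^m$ with an $(a,b,r_0)$-standard measure, and the mean $\bar D$ of the Vietoris–Rips (VR) diagrams of $B$ subsamples of size $n$. It states that
$$
\mathbb E\big[\mathrm{OT}_p^p(\bar D,D[\mathcal X])\big]\le O(B^{-1/2})+O(r_0^p)+
\begin{cases}O(n^{1-p/b})&p>b,\\ O\big((\log n/n)^{p/b}\big)&p\le b.\end{cases}\tag{1}
$$
The last two terms hide a factor $NC_N$, where $C_N$ is a stability constant for $N$-point clouds. Thus (1) deteriorates as the dataset grows, although the method is intended for $n\ll N$. This paper determines what can be guaranteed in that regime. The answer depends on the homological degree, which does not appear in (1).

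### 1.1 Related Work

For $r_0=0$, Chazal et al. (2015b) proved the rate $(\log n/n)^{1/b}$ in bottleneck distance. Finite $p$ also requires control of the many short bars. Schweinhart (2021) showed that if $M$-point subsets have $O(M^\lambda)$ bars, then total persistence is bounded for exponents above $\lambda$ times the upper box dimension. One can always take $\lambda=q+1$, and he proved that $\lambda=1$ works for Euclidean VR filtrations in degree one. With the interpolation argument of Cohen-Steiner et al. (2010), these results lead to rates $(\log n/n)^{p/b-\lambda-\varepsilon}$. That route goes through the largest gap in the sample, so it cannot remove the logarithm. Arnal et al. (2024) proved that Čech diagrams of samples from a generic submanifold converge exactly when $p$ exceeds the intrinsic dimension. We assume neither smoothness nor genericity.

The problem is tied to extremal questions. For $q\ge2$, Goff (2011) proved that a VR complex on $N$ points of $\mathbb R^m$ has $q$-th Betti number $o(N^q)$, and gave examples of order $N^{(q+1)/2}$. Koyama et al. (2023) reduced the VR filtration in degree one using the fact that the lune of an edge has boundedly many components. Our counting arguments build on the local covering ideas in these two papers.

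### 1.2 Contributions

- We prove an upper bound with explicit dependence on $N$, no term in $B$, and no logarithm above the critical value of $p$ (Theorem 4). It implies (1) in every degree. The main new tool bounds the expected effect of random vertex deletions on a persistence module (Proposition 3).
- The bound covers general metric spaces and the full error of the empirical Fréchet mean, both left open by Cao and Monod.
- We prove lower bounds (Theorems 10 and 11). Above the critical value of $p$, they match up to constants for general metric spaces, and for $\bar D$ in Euclidean degrees $0$ and $1$ when $r_0=0$. In higher Euclidean degrees they match up to $O(1/m)$ in the exponent. The construction also shows that Goff's exponent $q$ is the best one valid in all dimensions.

### 1.3 Outline

Section 2 fixes notation. Sections 3 and 4 state the upper and lower bounds. Section 5 draws consequences for the choice of parameters, and Section 6 lists what remains open. The technical proofs are in the supplementary materials.

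## 2 Persistent Homology and its Representations

Throughout, we fix a coefficient field, a degree $q\ge0$ and an index $1\le p<\infty$.

### 2.1 Persistent Homology

At scale $r\ge 0$, the VR complex consists of the finite subsets of diameter at most $r$. The Čech complex of a subset of $\mathbb R^m$ consists of the finite subsets lying in a closed Euclidean ball of radius $r$. We consider three settings, each with its own exponent $\kappa$.

| Setting | Data | Filtration | $\kappa$ |
|---|---|---|---|
| (E) | subset of $\mathbb R^m$ | VR | $\max(1,q)$ |
| (M) | any metric space | VR | $q+1$ |
| (C) | subset of $\mathbb R^m$ | Čech | $q+1$ |

For a finite nonempty $X$, reduced homology in degree $q$ gives a persistence module $\mathbb H(X)$, taken to be zero at negative scales. It is *finite*, meaning a direct sum of finitely many bars $[x,y)$ with $y<\infty$. For a finite module we write $\|\mathbb V\|_p^p=\sum(y-x)^p$, summed over the bars.

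The number of bars is the minimal number of generators of the associated graded module over a polynomial ring in one variable. It therefore does not increase on passing to a submodule or a quotient.

For $\emptyset\ne S\subseteq X$, let $f_{S,X}:\mathbb H(S)\to\mathbb H(X)$ be induced by inclusion. Let $\nu(S,X)$ be the total number of bars of $\ker f_{S,X}$ and $\operatorname{coker}f_{S,X}$. These two modules are the same for reduced and unreduced homology.

### 2.2 Persistence Diagrams and Persistence Measures

The diagram $D[X]$ has a point $(x,y)$ for each bar of $\mathbb H(X)$. We view it as a counting measure on $\Omega=\{(x,y):x<y\}$. For Radon measures $\mu,\mu'$ on $\Omega$, set
$$\mathrm{OT}_p^p(\mu,\mu')=\inf_\Pi\int\|z-z'\|_p^p\,d\Pi(z,z'),$$
where $\Pi$ ranges over measures on $\overline\Omega\times\overline\Omega$ whose marginals agree with $\mu$ and $\mu'$ on $\Omega$. On diagrams, $\mathrm{OT}_p$ is the usual Wasserstein distance $\mathrm W_p$. On measures of finite $p$-total persistence it is lower semicontinuous under vague convergence. Both facts are due to Divol and Lacombe (2021).

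## 3 Multiple Subsampling for Persistent Homology

A probability measure $\pi$ on $\mathcal X$ is *$(a,b,r_0)$-standard*, where $a,b>0$ and $r_0\ge0$, if
$$\pi(\mathcal B(x,r))\ge\min(1,ar^b)\qquad\text{for all }x\in\mathcal X,\ r>r_0.$$
Let $S_n$ consist of $n$ independent draws from $\pi$, and let $S_n^{(1)},\dots,S_n^{(B)}$ be independent copies of it. The mean persistence measure is $\bar D=\frac1B\sum_iD[S_n^{(i)}]$. An average of transport plans is a transport plan, so
$$\mathbb E\big[\mathrm{OT}_p^p(\bar D,D[\mathcal X])\big]\le \mathcal E_n:=\mathbb E\big[\mathrm W_p^p(D[S_n],D[\mathcal X])\big].\tag{2}$$
Hence no separate variance estimate is needed, and the task is to bound $\mathcal E_n$.

### 3.1 Case I: $\mathcal X$ Finite

**Reduction to counting bars.** The first lemma is a form of the algebraic description of $\mathrm W_p$ due to Skraba and Turner (2020). We include a short proof using presentations, in the manner of Bjerkevik and Lesnick (2021).

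**Lemma 1.** *If $f:\mathbb V\to\mathbb W$ is a morphism of finite modules, the $\mathrm W_p$ distance between their diagrams is at most $\|\ker f\|_p+\|\operatorname{coker}f\|_p$.*

The long bars of the kernel and cokernel can be counted on a net.

**Lemma 2.** *Let $\emptyset\neq S\subseteq\mathcal X$, and let $Y\subseteq\mathcal X$ be such that every point of $\mathcal X$ is within distance $t$ of $Y$. Put $G=\{y\in Y:d(y,S)\le t\}$. Then $\ker f_{S,\mathcal X}$ and $\operatorname{coker}f_{S,\mathcal X}$ together have at most $\nu(G,Y)$ bars longer than $4t$.*

**Random deletions.** When $S=S_n$, the set $G$ is a random subset of the net. Deleting one well-chosen vertex can change a large part of the barcode, as the examples in Section 4 show. On average, however, the change is proportional to the deletion probability.

**Proposition 3.** *Let $Y$ have $M$ points and let $0<\eta\le1$. Let $G$ be a random nonempty subset of $Y$ such that $\mathbb P(T\cap G=\emptyset)\le\eta^{|T|}$ for all $T\subseteq Y$. Then*
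$$\mathbb E[\nu(G,Y)]\le C\eta M^\kappa,$$
*where $C$ depends only on $q$ and, in setting (E), on $m$.*

**Convergence Rate.** Integrating over the scale of the net gives the main result.

**Theorem 4.** *In any of the three settings, let $\mathcal X$ have at most $N$ points and let $\pi$ be $(a,b,r_0)$-standard. For all $n,B\ge1$,*
$$
\mathbb E\big[\mathrm{OT}_p^p(\bar D,D[\mathcal X])\big]\le\mathcal E_n\le CN^\kappa r_0^p+Ca^{-p/b}\int_0^\infty v^{p/b-1}\min(N,1/v)^\kappa e^{-nv}\,dv.\tag{3}
$$
*In particular,*
$$
\mathcal E_n\le CN^\kappa r_0^p+Ca^{-p/b}\cdot
\begin{cases}
n^{\kappa-p/b}&p>b\kappa,\\
\log(2+N/n)&p=b\kappa,\\
N^{\kappa-p/b}&p<b\kappa.
\end{cases}\tag{4}
$$
*The constants depend only on $p,q,b$ and, in setting (E), on $m$.*

**Remark 5.** The integral in (3) is at most $\Gamma(p/b)N^\kappa n^{-p/b}$. If constants may depend on $N$, as they do in (1), we obtain $O(r_0^p)+O(n^{-p/b})$ for every $p$ and $q$. This improves both cases of (1).

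### 3.2 Case II: $\mathcal X$ Compact

Compact spaces have well-defined diagrams, which are stable in bottleneck distance under Hausdorff approximation (Chazal et al., 2014). When $r_0=0$ and $p>b\kappa$, the bound (4) does not involve $N$, so it passes to the limit.

**Corollary 6.** *In any of the three settings, let $\mathcal X$ be compact, let $\pi$ be $(a,b,0)$-standard, and let $p>b\kappa$. Then for all $n,B\ge1$,*
$$\mathbb E\big[\mathrm{OT}_p^p(\bar D,D[\mathcal X])\big]\le\mathcal E_n\le Ca^{-p/b}n^{\kappa-p/b}.$$

For compact spaces, Cao and Monod treat only the Čech filtration, with bias of order $(\log n/n)^{(p-k)/b}$ for $m<k<p$. Corollary 6 improves on this whenever $b(q+1)\le m$.

### 3.3 Multiple Subsampling for Persistence Diagrams

An empirical Fréchet mean $\widehat{\mathrm{Fr}}$ is a diagram minimizing $D\mapsto\sum_i\mathrm W_p^p(D,D[S_n^{(i)}])$. It need not be unique.

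**Corollary 7.** *Under the hypotheses of Theorem 4 or Corollary 6, any measurable choice of $\widehat{\mathrm{Fr}}$ satisfies $\mathbb E[\mathrm W_p^p(\widehat{\mathrm{Fr}},D[\mathcal X])]\le2^p\mathcal E_n$.*

## 4 Optimality of the Rates

An *averaging estimator* has the form $\widehat D=\frac1B\sum_i\Psi(S_n^{(i)})$, where $\Psi$ is any map from samples to nonnegative Radon measures on $\Omega$. This class contains $\bar D$ for every $B$. With $B=1$ it contains every estimator based on $n$ observations. Define
$$\mathcal R(n,N)=\inf_{B,\Psi}\ \sup_{(\mathcal X,\pi)}\mathbb E\big[\mathrm{OT}_p^p(\widehat D,D[\mathcal X])\big],$$
where the supremum is over $(a,b,r_0)$-standard spaces of the given setting with at most $N$ points.

### 4.1 All Degrees

A *$(\beta,\ell)$-configuration* is a finite space $Z=Z_0\sqcup\{z_*\}$ of diameter at most $1$, with $Z_0\neq\emptyset$, such that for some $r$:

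- the complex of $Z_0$ is constant on the scales $[r,r+\ell)$ and has reduced $q$-th Betti number at least $\beta$ there;
- the complex of $Z$ is a cone with apex $z_*$ at every scale at least $r$.

Giving $z_*$ a small mass leads to a two-point argument of Le Cam type, as in Chazal et al. (2015b).

**Lemma 8.** *If $n\le N$ and there is a $(\beta,\ell)$-configuration with at most $N$ points, then*
$$\mathcal R(n,N)\ge\tfrac15\,\beta\,(\ell/6)^p\max\big(r_0,(aN)^{-1/b}\big)^p.$$

**Proposition 9.** *For all sufficiently large $N$ there are $(\beta,\ell)$-configurations with at most $N$ points and the following parameters, where $c>0$ does not depend on $N$.*

1. *In setting (M): $\beta\ge cN^{q+1}$ and $\ell=1/2$.*
2. *In setting (E), if $q\ge1$ and $d:=\lfloor(m-q-1)/q\rfloor>q(q+1)$: $\beta\ge cN^{q-q(q+1)/d}$ and $\ell\ge cN^{-2/d}$.*
3. *In setting (C), if $q\ge1$ and $d:=\lfloor m/(q+1)\rfloor-1\ge1$: $\beta\ge cN^{q+1}$ and $\ell\ge cN^{-2/d}$.*

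Part 1 uses the familiar complete multipartite metric; see, for example, McCabe (2026). Part 3 is a Lenz-type construction, like those of Edelsbrunner and Pach (2023). Part 2 starts from the idea of Gowers and Janzer (2021) that prescribed inner products can force each $q$-clique into at most one $(q+1)$-clique, and uses the pigeonhole argument of Behrend (1946). What we add is a realization of such a graph inside a Euclidean VR complex, together with a bound on its homology. For $q\ge2$ and large $m$, this raises Goff's lower bound from $N^{(q+1)/2}$ to $N^{q-O(1/m)}$.

**Theorem 10.** *Under the hypotheses of Proposition 9, set*
$$\gamma=\kappa\ \text{ in (M)},\qquad\gamma=\kappa-\frac{q(q+1)+2p}{d}\ \text{ in (E)},\qquad\gamma=\kappa-\frac{2p}{d}\ \text{ in (C)}.$$
*There are $c,n_0>0$, depending only on $p,q,m$, such that for $n_0\le n\le N$,*
$$\mathcal R(n,N)\ge c\Big(N^\gamma r_0^p+a^{-p/b}\max\big(n^{\gamma-p/b},N^{\gamma-p/b}\big)\Big).$$

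In setting (M) with $p\ne b\kappa$, the bound (4) is therefore sharp simultaneously in $n$, $N$, $a$ and $r_0$. In settings (E) and (C) we have $\gamma=\kappa-O(1/m)$, so no smaller exponent than $\kappa$ is valid in all dimensions.

In particular, take setting (E) with $q\ge2$ and $m$ large in terms of $p,q,b$. Then the rate $n^{1-p/b}$ in (1) cannot hold uniformly in $N$, even with $r_0=0$ and arbitrarily large $B$. For $b<p<bq$, the worst-case error tends to infinity with $N$.

### 4.2 Degrees Zero and One

In these degrees the exponent is already sharp in a fixed dimension.

**Theorem 11.** *In setting (E), let $q\in\{0,1\}$ and $m\ge\max(b,q+1)$. Consider the supremum of the expected $\mathrm{OT}_p^p$ error over all finite $(a,b,0)$-standard spaces. There are $c,n_0>0$, depending only on $p,b,m$, such that for $n\ge n_0$ this supremum is at least*

1. *$c\,a^{-p/b}n^{1-p/b}$ for $\bar D$, whatever the value of $B$;*
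2. *$c\,a^{-p/b}(n\log n)^{1-p/b}$ for every estimator based on $n$ observations.*

## 5 Interpreting Parameters

**Number of Subsamples.** Balancing the terms of (1) suggests taking $B$ of order $n^{2(p/b-1)}$. By Theorem 4, one subsample already attains the rate (4). By Theorems 10 and 11, more subsamples cannot improve the dimension-free exponent of $\bar D$.

**Intrinsic Error.** If $\mathcal X$ is itself a sample of size $N$ from a standard measure, the relevant value of $r_0$ is of order $(\log N/N)^{1/b}$ (Chazal et al., 2015a). The first term of (4) then has order $N^{\kappa-p/b}(\log N)^{p/b}$. For $p>b\kappa$, the whole error is $O(n^{\kappa-p/b})$ as long as $n\le N/(\log N)^{p/(p-b\kappa)}$.

**Wasserstein Index.** For Euclidean VR diagrams, $p>b$ suffices for components and loops. In degree $q\ge2$ one should take $p>bq$, unless more is known about the data.

## 6 Discussion

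We identified the best dimension-free exponent for approximating persistent homology by subsampling, in every degree. Three questions remain open here. For fixed $m$, we do not determine the exact exponent in setting (E) with $q\ge2$, or in setting (C) with $q\ge1$. For $q\le1$ in setting (E), Theorem 11 leaves room for another estimator to gain a power of $\log n$. Finally, we do not show that the logarithm at $p=b\kappa$ is necessary.

# Supplementary Materials

## A Technical Proofs for the Upper Bounds

### A.1 Reduction to Counting Bars

**Proof of Lemma 1.** A presentation of a finite module is a matrix whose rows (generators) and columns (relations) carry real grades. A nonzero entry requires the row grade to be at most the column grade. After sorting by grade, the standard reduction algorithm pairs every row with a distinct column. The resulting pairs of grades form the diagram, up to diagonal points. The pairing depends only on the matrix and the two orderings.

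Given two gradings of one matrix, interpolate linearly between them. The parameter interval splits into finitely many closed intervals, on each of which a fixed pair of orderings is valid. On such an interval, following the pairs gives a matching whose cost is at most the $\ell^p$ norm of the change in grades. By the triangle inequality, the $\mathrm W_p$ distance between the two diagrams is at most the $\ell^p$ distance between the gradings.

Suppose $f$ is onto, and its kernel has bars $[x_j,y_j)$. Add the generators of the kernel, with grades $x_j$, as relations to a presentation of $\mathbb V$. This presents $\mathbb W$. Raising their grades to $y_j$ makes them redundant and gives back $\mathbb V$. So the distance is at most $\|\ker f\|_p$.

Suppose $f$ is injective, and its cokernel has bars $[x_j,y_j)$. Lift the generators of the cokernel to $h_j\in\mathbb W_{x_j}$. At grade $y_j$, the element $h_j$ equals a combination $w_j$ of generators of $\mathbb V$. Add the generators $h_j$ at $x_j$ and the relations $h_j-w_j$ at $y_j$ to a presentation of $\mathbb V$. This presents $\mathbb W$. Raising the grade of each $h_j$ to $y_j$ gives back $\mathbb V$. So the distance is at most $\|\operatorname{coker}f\|_p$.

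In general, factor $f$ through its image. ∎

**Proof of Lemma 2.** Choose maps $\phi:\mathcal X\to Y$ and $\psi:Y\to\mathcal X$ that move points by at most $t$, with $\psi(G)\subseteq S$. The definition of $G$ gives $\phi(S)\subseteq G$. Both maps are simplicial from scale $r$ to scale $r+2t$. If $\sigma$ is a simplex at scale $r$, then $\sigma\cup\psi\phi(\sigma)$ is a simplex at scale $r+4t$. Thus $\psi\phi$ is contiguous to the inclusion, both on $\mathcal X$ and on $S$.

Let $\mathbb V=\ker f_{S,\mathcal X}$ and $\mathbb V'=\ker f_{G,Y}$. The structure map $\mathbb V_r\to\mathbb V_{r+4t}$ factors through $\mathbb V'_{r+2t}$, naturally in $r$. Its images therefore form a subquotient of a shift of $\mathbb V'$. This image module has one bar for each bar of $\mathbb V$ longer than $4t$. The same argument applies to the cokernels. ∎

### A.2 Two Counting Lemmas

A *refinement* of the filtration of $Y$ is a chain of complexes $\emptyset=K_0\subset K_1\subset\dots\subset K_L$ on $Y$ that includes every complex of the filtration. For nonempty $G\subseteq Y$, let $K_j'$ be the subcomplex of $K_j$ induced on $G$. Using unreduced chains, put
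$$E_j=C_*(K_j,K_{j-1}),\qquad E_j'=C_*(K_j',K_{j-1}')\subseteq E_j.$$
Let $k_{j,i}$ and $c_{j,i}$ be the dimensions of the kernel and cokernel of $H_i(E'_j)\to H_i(E_j)$. Finally, set
$$\Lambda=\sum_j\dim H_q(E_j),\qquad\mathcal J=\{j:H_q(K_{j-1})\to H_q(K_j)\text{ is not injective}\}.$$

The next lemma shows that degree $q+1$ matters only at the steps in $\mathcal J$. There are few such steps, and they do not depend on $G$.

**Lemma 12.** *We have $|\mathcal J|\le\Lambda$ and*
$$\nu(G,Y)\le\sum_j\big(c_{j,q}+k_{j,q-1}+k_{j,q}\big)+\sum_{j\in\mathcal J}c_{j,q+1}.\tag{5}$$

*Proof.* Restricting a module to a subset of its indices cannot create bars, so we may count bars of modules indexed by $j$. For such a module $\mathbb V$, the number of bars born at $j$ is $\dim\operatorname{coker}(\mathbb V_{j-1}\to\mathbb V_j)$.

By the exact sequence of a pair, $(H_q(K_j))_j$ has at most $\Lambda$ bars. At each $j\in\mathcal J$ one of them ends, so $|\mathcal J|\le\Lambda$.

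Put $F_j=C_*(K_j,K'_j)$. Then $F_{j-1}\subseteq F_j$ and $F_j/F_{j-1}=E_j/E_j'$. The long exact sequences give
$$\operatorname{coker}\big(H_i(F_{j-1})\to H_i(F_j)\big)\hookrightarrow H_i(E_j/E_j'),\qquad\dim H_i(E_j/E'_j)=c_{j,i}+k_{j,i-1}.\tag{6}$$

The cokernels of $H_q(K_j')\to H_q(K_j)$ form a submodule of $(H_q(F_j))_j$. By (6), this submodule has at most $\sum_j(c_{j,q}+k_{j,q-1})$ bars.

The kernel of $H_q(K_j')\to H_q(K_j)$ is naturally isomorphic to $H_{q+1}(F_j)/\operatorname{im}H_{q+1}(K_j)$. The number of its bars born at $j$ is therefore the dimension of
$$\frac{H_{q+1}(F_j)}{\operatorname{im}H_{q+1}(F_{j-1})+\operatorname{im}H_{q+1}(K_j)}\ \hookrightarrow\ \frac{H_{q+1}(E_j/E_j')}{\operatorname{im}H_{q+1}(K_j)}.$$
By (6), this is always at most $c_{j,q+1}+k_{j,q}$. If $j\notin\mathcal J$, then $H_{q+1}(K_j)\to H_{q+1}(E_j)$ is onto. The right-hand space is then the cokernel of $H_{q+1}(E_j)\to H_{q+1}(E_j/E_j')$, which has dimension $k_{j,q}$. Summing over $j$ proves (5). ∎

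The second lemma groups simplices into blocks, each of which acts on homology like a single cell.

**Lemma 13.** *Let $\mathcal L$ be a complex on $M$ vertices, partitioned into sets $A_1,\dots,A_h$. Suppose that $\tau\cup\xi\in\mathcal L$ whenever $\emptyset\ne\xi\subseteq A_i$, $\tau\cap A_i=\emptyset$, and $\tau\cup\{w\}\in\mathcal L$ for all $w\in\xi$. For a possibly empty set $\tau\subseteq A_{i+1}\cup\dots\cup A_h$, put*
$$A_{i,\tau}=\{w\in A_i:\tau\cup\{w\}\in\mathcal L\},\qquad[i,\tau]=\{\tau\cup\xi:\emptyset\ne\xi\subseteq A_{i,\tau}\}.$$
*Then the nonempty blocks $[i,\tau]$ partition the nonempty simplices of $\mathcal L$, and adding them in order of increasing $|\tau|$ gives a chain of subcomplexes. The relative chain complex of a step is that of the full simplex on $A_{i,\tau}$, shifted up by $|\tau|$. In particular, $\dim H_k(\mathcal L)\le hM^k$.*

*Proof.* The hypothesis says that each block lies in $\mathcal L$. A simplex $\omega$ belongs to exactly one block: $i$ is the least index with $\omega\cap A_i\neq\emptyset$, and $\tau=\omega\setminus A_i$.

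Consider a facet of $\tau\cup\xi$. Removing a vertex of $\xi$ stays within the block if $|\xi|\ge2$. Every other removal gives the empty set or a simplex in a block with smaller $|\tau|$. This proves the claims about subcomplexes and relative chain complexes.

Each step thus has one-dimensional relative homology, in degree $|\tau|$. There are at most $hM^k$ blocks with $|\tau|=k$. ∎

### A.3 Random Deletions

**Proof of Proposition 3.** Call step $j$ of a refinement *cell-like of degree $i$* if:

- $H_*(E_j)$ is one-dimensional and lies in degree $i$;
- $H_*(E'_j)\to H_*(E_j)$ is injective for every $G$;
- this map is onto whenever $G$ contains a certain fixed $i$-simplex.

For such a step, the numbers $k_{j,\cdot}$ vanish, and $\mathbb E[c_{j,i}]\le(i+1)\eta$ by a union bound. If every step is cell-like, Lemma 12 gives
$$\mathbb E[\nu(G,Y)]\le(q+1)\eta\Lambda+(q+2)\eta|\mathcal J|\le(2q+3)\eta\Lambda.\tag{7}$$

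*Settings (M) and (C), and setting (E) with $q=0$.* Add one simplex at a time. Every step is cell-like and $\Lambda=\binom M{q+1}$, so (7) proves the claim.

*Preparation for setting (E) with $q\ge1$.* Order the edges by length, breaking ties arbitrarily, and write $\prec$ for this order. The *lune* of $e=uv$ is
$$L(e)=\{w\in Y\setminus e:uw\prec e,\ vw\prec e\}.$$
Let $\mathcal L(e)$ be the clique complex on $L(e)$ of the edges preceding $e$. The simplices whose last edge is $e$ are $e$ itself and the sets $e\cup\omega$ with $\omega\in\mathcal L(e)$. Adding the vertices one by one, and then these groups of simplices in the order $\prec$, gives a refinement.

Write $|e|$ for the length of $e$. The lune lies in the closed ball of radius $|e|$ about $u$. By a volume comparison, a maximal subset of $L(e)$ with pairwise distances at least $|e|/2$ has at most $5^m$ points. Assigning each point of $L(e)$ to a nearest point of this subset gives a partition with all distances inside a part less than $|e|$. So $L(e)$ is a union of at most $5^m$ disjoint cliques of $\mathcal L(e)$, and Lemma 13 applies to $\mathcal L(e)$.

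*Setting (E) with $q\ge2$.* Subdivide the step for $e$. First add $e$, and then add the sets $\{e\cup\omega:\omega\in[i,\tau]\}$ in the order of Lemma 13. Faces that omit an endpoint of $e$ are already present, so this is still a refinement.

For a block step, $E_j$ is the chain complex of the full simplex on $A_{i,\tau}$, shifted by $|\tau|+2$. The subcomplex $E'_j$ is zero unless $e\cup\tau\subseteq G$ and $A_{i,\tau}\cap G\neq\emptyset$. In that case it corresponds to the full simplex on $A_{i,\tau}\cap G$, and the map on homology is an isomorphism. Hence the step is cell-like of degree $|\tau|+2$, with fixed simplex $e\cup\tau\cup\{w\}$ for any chosen $w\in A_{i,\tau}$.

The remaining steps are cell-like of degree $0$ or $1$. Therefore
$$\Lambda\le\binom M2\,5^m\binom M{q-2}\le5^mM^q,$$
and (7) proves the claim.

*Setting (E) with $q=1$.* Here we keep one step per edge. For that step, $H_i(E_j)\cong\widetilde H_{i-2}(\mathcal L(e))$. In particular, $H_1(E_j)$ is one-dimensional if $L(e)=\emptyset$ and zero otherwise. If $e\subseteq G$, the same description holds for $E_j'$, with the subcomplex induced on $L(e)\cap G$. Otherwise $E'_j=0$. All the numbers $k_{j,0}$ vanish, and the vertex steps contribute nothing to (5).

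For $Y'\subseteq Y$, consider the relative neighborhood graph
$$\mathrm{RNG}(Y')=\{e\subseteq Y':L(e)\cap Y'=\emptyset\}.$$
Suppose two of its edges $uw\prec uv$ made an angle less than $\pi/3$. Then $|vw|<|uv|$, so $w\in L(uv)$, a contradiction. The unit directions of the edges at a vertex are thus at mutual distance at least $1$, and there are at most $3^m$ of them. Hence
$$|\mathrm{RNG}(Y')|\le3^m|Y'|/2.\tag{8}$$
In particular $\Lambda=|\mathrm{RNG}(Y)|\le3^mM/2$. We now bound the three remaining sums in (5).

First, $c_{j,1}$ is nonzero only if $e\in\mathrm{RNG}(Y)$ and $e\not\subseteq G$. So $\mathbb E\sum_jc_{j,1}\le2\eta\Lambda$.

Second, $\mathcal L(e)$ has at most $5^m$ components, so $c_{j,2}\le5^m$. Fix a vertex in each component. If $G$ contains these vertices and $e$, then $c_{j,2}=0$. Since $\mathcal J$ is deterministic,
$$\mathbb E\sum_{j\in\mathcal J}c_{j,2}\le5^m(5^m+2)\eta\Lambda.$$

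Third, $\sum_jk_{j,1}$ is the number of edges of $\mathrm{RNG}(G)$ with $L(e)\ne\emptyset$. If $\eta>1/2$, this is at most $3^m\eta M$ by (8). For $\eta\le1/2$ we use the sampling argument of Clarkson and Shor (1989). Let $Y'$ contain each point of $Y$ independently with probability $1/2$. Taking expectations in (8) gives $\sum_e2^{-|L(e)|-2}\le3^mM/4$. Consequently
$$\mathbb E\sum_jk_{j,1}\le\sum_{e:L(e)\ne\emptyset}\eta^{|L(e)|}\le2\eta\sum_e2^{-|L(e)|}\le2\cdot3^m\eta M.$$
Adding the three bounds completes the proof. ∎

### A.4 Convergence Rates

**Proof of Theorem 4.** For $s>0$, let $\nu_s$ be the number of bars longer than $8s$ in the kernel and cokernel of $f_{S_n,\mathcal X}$. Lemma 1 gives
$$\mathcal E_n\le2^{p-1}\,8^p\,p\int_0^\infty s^{p-1}\,\mathbb E[\nu_s]\,ds.\tag{9}$$

Fix $s$ and choose a deterministic maximal set $Y\subseteq\mathcal X$ with pairwise distances greater than $2s$. Put $G=\{y\in Y:d(y,S_n)\le2s\}$, which is nonempty. Lemma 2 with $t=2s$ gives $\nu_s\le\nu(G,Y)$. The balls $\mathcal B(y,s)$, $y\in Y$, are disjoint. There are three cases.

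- If $s\le r_0$, Proposition 3 with $\eta=1$ gives $\mathbb E[\nu_s]\le CN^\kappa$.
- If $s>r_0$ and $as^b\ge1$, each ball has mass one. Then $|Y|=1$, $G=Y$ and $\nu_s=0$.
- If $s>r_0$ and $v:=as^b<1$, then $|Y|\le\min(N,1/v)$. For $T\subseteq Y$, the event $T\cap G=\emptyset$ forces the sample to miss $|T|$ disjoint balls of mass at least $v$. This has probability at most $e^{-nv|T|}$. Proposition 3 gives $\mathbb E[\nu_s]\le C\min(N,1/v)^\kappa e^{-nv}$.

Insert these bounds in (9) and substitute $v=as^b$. Together with (2), this proves (3).

If $p>b\kappa$, the integral in (3) is at most
$$\int_0^\infty v^{p/b-\kappa-1}e^{-nv}\,dv=\Gamma(p/b-\kappa)\,n^{\kappa-p/b}.$$
Otherwise, split it at $1/N$. The first part is at most $(b/p)N^{\kappa-p/b}$. The second is at most $N^{\kappa-p/b}/(\kappa-p/b)$ if $p<b\kappa$, and at most $1+\max(0,\log(N/n))$ if $p=b\kappa$. This proves (4). ∎

**Proof of Corollary 6.** Let $\mathcal X_k\subseteq\mathcal X$ be finite and $(1/k)$-dense, and let $\psi_k:\mathcal X\to\mathcal X_k$ be a Borel nearest-point map. For $y\in\mathcal X_k$ we have $d(\psi_k(x),y)\le2d(x,y)$. So the pushforward of $\pi$ is $(2^{-b}a,b,0)$-standard, and Theorem 4 gives
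$$\mathbb E\big[\mathrm W_p^p(D[\psi_k(S_n)],D[\mathcal X_k])\big]\le Ca^{-p/b}n^{\kappa-p/b}$$
uniformly in $k$.

The two diagrams converge to $D[S_n]$ and $D[\mathcal X]$ in bottleneck distance, hence vaguely. For $n=1$ the first diagram is empty, so the $p$-total persistence of $D[\mathcal X_k]$ is bounded. That of $D[\mathcal X]$ is therefore finite. Lower semicontinuity of $\mathrm{OT}_p$, Fatou's lemma and (2) now give the claim. ∎

**Proof of Corollary 7.** Write $D_i=D[S_n^{(i)}]$ and $D=D[\mathcal X]$. By the triangle inequality and the minimality of $\widehat{\mathrm{Fr}}$,
$$\mathrm W_p^p(\widehat{\mathrm{Fr}},D)\le\frac{2^{p-1}}B\sum_i\Big(\mathrm W_p^p(\widehat{\mathrm{Fr}},D_i)+\mathrm W_p^p(D_i,D)\Big)\le\frac{2^p}B\sum_i\mathrm W_p^p(D_i,D).$$
Take expectations. ∎

## B Technical Proofs for the Lower Bounds

### B.1 The Two-Point Argument

**Proof of Lemma 8.** Multiply all distances, and with them $r$ and $\ell$, by $\Delta=\max(r_0,(aN)^{-1/b})$. Let $\pi_0$ be uniform on $Z_0$, and let
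$$\pi_1=(1-1/N)\pi_0+\delta_{z_*}/N.$$
All atoms of both measures have mass at least $1/N$. Both are $(a,b,r_0)$-standard on their supports. Indeed, a ball of radius $s>\Delta$ is the whole space, while $r_0<s\le\Delta$ implies $as^b\le1/N$.

Put
$$U=\{(x,y):x<r+\ell/3,\ y>r+2\ell/3\},\qquad w=(\ell/6)^p.$$
The diagram $D[Z_0]$ has at least $\beta$ points with $x\le r$ and $y\ge r+\ell$. They are at distance at least $\ell/3$ from the complement of $U$. All points of $D[Z]$ have $y\le r$, so $U$ is at distance at least $\ell/6$ from them and from the diagonal. For any measure $\mu$ it follows that
$$\mathrm{OT}_p^p(\mu,D[Z_0])\ge w(\beta-\mu(U)),\qquad\mathrm{OT}_p^p(\mu,D[Z])\ge w\,\mu(U).$$

Let $u_i$ be the expectation of $\widehat D(U)$ under $\pi_i$. By linearity, it equals the expectation of $\Psi(S_n)(U)$, whatever the value of $B$. Since $N\ge\max(n,2)$,
$$\pi_1^{\otimes n}\ge(1-1/N)^n\pi_0^{\otimes n}\ge\tfrac14\pi_0^{\otimes n},$$
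so $u_1\ge u_0/4$. One of the two risks is therefore at least $w\max(\beta-u_0,u_0/4)\ge w\beta/5$. ∎

### B.2 Extremal Configurations

**Proof of Proposition 9, part 1.** Let $Z_0$ consist of $q+1$ groups of $k=\lfloor(N-1)/(q+1)\rfloor$ points. Give distinct points in the same group distance $1$. Give all other pairs, including those containing $z_*$, distance $1/2$. This is a metric. On $[1/2,1)$ the complex of $Z_0$ is the join of $q+1$ discrete sets, so its reduced $q$-th Betti number is $(k-1)^{q+1}$. From scale $1/2$ on, $z_*$ is a cone point. ∎

In parts 2 and 3, $Z_0$ again has $q+1$ groups. A *transversal* is a set with exactly one point in each group. For a complex $K$ on $Z_0$, let $K^-$ consist of the simplices that miss some group. If every simplex outside $K^-$ is a transversal, the exact sequence of $(K,K^-)$ gives
$$\dim H_q(K)\ge\#\{\text{transversals in }K\}-\dim H_{q-1}(K^-).\tag{10}$$

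**Proof of Proposition 9, part 2.** Let $k$ be the largest integer with $(q+1)(qk)^d+1\le N$.

*Step 1: a frequent Gram matrix.* Consider the $k^{dq}$ tuples $(x_0,\dots,x_q)$ with $x_1,\dots,x_q\in\{1,\dots,k\}^d$ and $x_0=-(x_1+\dots+x_q)$. The Gram matrix of a tuple is determined by the integers $\langle x_i,x_j\rangle\in[1,dk^2]$ with $1\le i\le j\le q$. So some matrix $Q=(Q_{ij})_{0\le i,j\le q}$ is the Gram matrix of a family $\mathcal T$ of tuples with
$$|\mathcal T|\ge k^{dq}\,(dk^2)^{-q(q+1)/2}.$$
The entries of $Q$ are integers, and $\sum_{i,j}Q_{ij}=0$.

Let $V_i$ be the set of $i$-th entries of the tuples in $\mathcal T$. Then $|V_i|\le(qk)^d$, and every $x\in V_i$ has $\|x\|^2=Q_{ii}\le R_0:=dq^2k^2$. All inner products between these vectors are at most $R_0$ in absolute value.

*Step 2: the embedding.* Put $R=3qR_0$. Let $u_0,\dots,u_q\in\mathbb R^q$ be the vertices of a regular simplex, with $\|u_i\|^2=q$ and $\langle u_i,u_j\rangle=-1$ for $i\ne j$.

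The symmetric matrix with diagonal entries $R-qQ_{ii}\ge 2qR_0$ and off-diagonal entries $Q_{ij}$ is diagonally dominant. It is therefore the Gram matrix of some vectors $w_0,\dots,w_q\in\mathbb R^{q+1}$. For $x\in V_i$ define
$$z_i(x)=(x\otimes u_i,\ w_i)\in\mathbb R^{dq+q+1}\subseteq\mathbb R^m.$$
Then $\|z_i(x)\|^2=R$, and
$$\langle z_i(x),z_i(y)\rangle=R+q\big(\langle x,y\rangle-Q_{ii}\big)>0,\qquad\langle z_i(x),z_j(y)\rangle=Q_{ij}-\langle x,y\rangle\quad(i\ne j).$$
The last quantity is less than $R$, so the groups $z_i(V_i)$ are disjoint. Let $Z_0$ be their union, and let $z_*=0$.

The inner products are integers, and $\|z-z'\|^2=2R-2\langle z,z'\rangle$ on $Z_0$. So throughout the scales $[\sqrt{2R},\sqrt{2R+2})$, the VR complex of $Z_0$ is the clique complex $K$ of the relation $\langle z,z'\rangle\ge0$. Each group is a clique. For $i\ne j$, the points $z_i(x)$ and $z_j(y)$ are adjacent exactly when $\langle x,y\rangle\le Q_{ij}$. The origin is a cone point from scale $\sqrt R$ on.

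*Step 3: homology.* Every tuple of $\mathcal T$ gives a transversal in $K$. Conversely, if $\{z_i(x_i)\}_{i=0}^q$ is a transversal in $K$, then
$$\Big\|\sum_ix_i\Big\|^2=\sum_{i,j}\langle x_i,x_j\rangle\le\sum_{i,j}Q_{ij}=0.$$
Any $q$ of its vertices thus determine the last one. Hence a simplex meeting all groups cannot have two vertices in one group, and (10) applies.

The complex $K^-$, partitioned into the groups, satisfies the hypothesis of Lemma 13. Indeed, $\tau\cup\xi$ is a clique and meets the same groups as $\tau\cup\{w\}$. Therefore
$$\dim H_{q-1}(K^-)\le(q+1)|Z_0|^{q-1}=O(k^{dq-d}).$$
Since $d>q(q+1)$, inequality (10) gives $\dim H_q(K)\ge ck^{dq-q(q+1)}$ for large $k$.

Finally, divide all distances by $2\sqrt R$. The diameter becomes at most $1$, and
$$\ell=\frac{\sqrt{2R+2}-\sqrt{2R}}{2\sqrt R}\ge\frac1{4R}\ge ck^{-2}.$$
As $k$ has order $N^{1/d}$, the claim follows. ∎

**Proof of Proposition 9, part 3.** For a sufficiently small $c_0>0$, put $\delta=c_0N^{-1/d}$. The spherical cap
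$$\{x\in\mathbb R^{d+1}:\|x\|=1,\ x_1\ge\sqrt{q/(q+1)}\}$$
contains a set $V$ of $\lfloor(N-1)/(q+1)\rfloor$ points with pairwise distances at least $2\delta$. Let $Z_0$ consist of copies of $V$ in $q+1$ mutually orthogonal subspaces of $\mathbb R^m$, and let $z_*=0$.

For nonempty $\sigma\subseteq Z_0$, let $h(\sigma)>0$ be the distance from $0$ to its convex hull. Equivalently, $h(\sigma)=\max_{\|u\|=1}\min_{x\in\sigma}\langle x,u\rangle$. The smallest ball containing $\sigma$ therefore has squared radius
$$\min_{\lambda\ge0}\big(1+\lambda^2-2\lambda h(\sigma)\big)=1-h(\sigma)^2.$$
By orthogonality, $h(\sigma)^{-2}=\sum_ih(\sigma_i)^{-2}$, where the $\sigma_i$ are the nonempty intersections of $\sigma$ with the groups. A term equals $1$ if $\sigma_i$ is a single point. Otherwise it lies in $[1+\delta^2,1+1/q]$: the lower bound comes from a midpoint, and the upper bound from the cap.

Consider the scales $s<1$ with
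$$q+1\le(1-s^2)^{-1}<q+1+\delta^2.$$
They form an interval of length at least $c\delta^2$. On this interval, the Čech complex $K$ consists exactly of all transversals and all sets missing a group. The complex $K^-$ is a union of $q+1$ full simplices whose nerve is the boundary of a $q$-simplex. So $\dim H_{q-1}(K^-)\le2$, and (10) gives $\dim H_q(K)\ge|V|^{q+1}-2$.

It remains to check that $0$ is a cone point whenever $s^2\ge q/(q+1)$. This is clear for $s\ge1$. Otherwise let $\sigma\subseteq Z_0$ be a simplex at scale $s$, let $u$ attain $h(\sigma)$, and put $\lambda=\sqrt{1-s^2}\le h(\sigma)$. Then $\|x-\lambda u\|^2\le1-\lambda^2=s^2$ for all $x\in\sigma$. Also $\lambda\le s$, because $s^2\ge1/2$. So the ball of radius $s$ about $\lambda u$ contains $\sigma\cup\{0\}$. Halving all distances completes the proof. ∎

**Proof of Theorem 10.** Proposition 9 gives configurations with $\beta\ell^p\ge cN^\gamma$. By Lemma 8,
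$$\mathcal R(n,N)\ge cN^\gamma\max\big(r_0^p,(aN)^{-p/b}\big).$$
The same bound with $n$ in place of $N$ gives $\mathcal R(n,N)\ge\mathcal R(n,n)\ge ca^{-p/b}n^{\gamma-p/b}$. Combine the two. ∎

### B.3 Degrees Zero and One

We use Theorem 1 of Wu and Yang (2019). Let $n,J\ge2$, and consider distributions on $\mathbb N$ whose nonzero masses are at least $1/J$. Every integer-valued estimator of the support size from $n$ draws has worst-case mean squared error at least
$$J^2\exp\Big(-C\max\big(\sqrt{n\log J/J},\ n/J,\ 1\big)\Big),\tag{11}$$
where $C$ is an absolute constant.

**Proof of Theorem 11.** Let $J=k^m$, and list the grid $10\cdot\{1,\dots,k\}^m$ as $y_1,\dots,y_J$. With $e_i$ the standard basis vectors and $A\subseteq\{1,\dots,J\}$, put
$$O_j=y_j+\{\pm e_1,\dots,\pm e_{q+1}\},\qquad\mathcal X_A=\bigcup_jO_j\cup\{y_j:j\in A\}.$$
Let $z=(0,2)$ if $q=0$, and $z=(\sqrt2,2)$ if $q=1$.

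The clusters $O_j\cup\{y_j\}$ have diameter $2$ and are at mutual distance at least $8$. For any nonempty $S\subseteq\mathcal X_A$, each point of $D[S]$ therefore equals $z$, equals $(0,1)$, or has death time at least $8$. The multiplicity of $z$ is the number of clusters that $S$ meets in exactly $O_j$.

Let $U$ be the open $\ell^\infty$ ball of radius $1/10$ about $z$. It is at distance more than $1/10$ from the diagonal and from all other points of the diagram. Hence every measure $\mu$ satisfies
$$\mathrm{OT}_p^p(\mu,D[\mathcal X_A])\ge10^{-p}\,\big|\mu(U)-(J-|A|)\big|.\tag{12}$$

Let $\pi$ give each point of $\mathcal X_A$ mass at least $1/(8J)$. A ball of radius $0<r\le\operatorname{diam}\mathcal X_A$ centered in $\mathcal X_A$ contains at least $c\max(1,r)^m$ of its points, where $c$ depends only on $m$. Since $b\le m$, its mass is at least $c_1r^b/J$, with $c_1=c/8$. After scaling by $s=(c_1/(aJ))^{1/b}$, every such $\pi$ is $(a,b,0)$-standard. We scale $U$ as well, so that (12) holds with the factor $(s/10)^p$.

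*Part 1.* Let $J$ be the least $m$-th power that is at least $n$. Take $A=\emptyset$ and $\pi$ uniform. A sample of size $n$ contains at most $n/2$ of the sets $O_j$, so $\bar D(U)\le J/2$. The error is always at least $(s/10)^pJ/2\ge ca^{-p/b}n^{1-p/b}$.

*Part 2.* Let $J$ be the least $m$-th power that is at least $n\log n$. Then (11) is at least $cJ^2$. Suppose an estimator $\widehat D$ has worst-case risk at most $\varepsilon J(s/10)^p$.

Let $P$ be a distribution on $\{1,\dots,J\}$ with support $A$ and nonzero masses at least $1/J$. Let $\pi$ be the equal mixture of $\sum_jP(j)\delta_{y_j}$ and the uniform measure on $\bigcup_jO_j$. Its atoms have mass at least $1/(8J)$, and $n$ draws from $P$ suffice to simulate $n$ draws from $\pi$. By (12), the quantity $\max(0,J-\widehat D(U))$ estimates $|A|$ with mean absolute error at most $\varepsilon J$. Its mean squared error is thus at most $\varepsilon J^2$.

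For a distribution on $\mathbb N$ with the same mass constraint, first relabel its support by a uniformly random injection into $\{1,\dots,J\}$. The labels can be drawn as the symbols are first observed, so this needs no knowledge of the support. Averaging over the auxiliary randomness and rounding gives an integer-valued estimator with mean squared error at most $2\varepsilon J^2+1$.

By (11), $\varepsilon\ge c$ for large $n$. The worst-case risk is therefore at least $cJs^p\ge ca^{-p/b}(n\log n)^{1-p/b}$. ∎
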